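# Root-n estimation in the Wicksell problem for polyhedral and smooth nonellipsoidal particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly oriented copies of a known convex body $K\subset\mathbf R^3$, with sizes in a known compact subinterval of $(0,\infty)$, are cut by a plane, and the whole section profiles are observed. We show that the size distribution function can be estimated at the rate $n^{-1/2}$, under any Hölder condition, if $K$ is a polyhedron or a $C^\infty$ body other than an ellipsoid. For Hölder exponent $\gamma>1/2$, the pointwise minimax mean square error is of order $n^{-1}\log n$ for balls and spheroids, and equals $n^{-2\gamma/(2\gamma+1)+o(1)}$ for all other ellipsoids. The proof rests on a characterization of ellipsoids, among $C^\infty$ convex bodies, by the similarity classes of their plane sections.

## 1. Introduction

Let $K\subset\mathbf R^3$ be a known convex body. Copies of $K$, independently scaled and uniformly rotated, are placed at the points of a stationary Poisson process and cut by a plane. The object of interest is the distribution function $G$ of the logarithm of the scale factor.

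A particle is hit with probability proportional to its size. Up to a rigid motion, which carries no information, the profiles are therefore independent copies of $e^Y(K\cap H)$. Here $H$ is an isotropic uniform random plane meeting $K$, and $Y$ is independent of $H$ with distribution

$$dG^b(y)=\frac{e^y\,dG(y)}{m(G)},\qquad m(G)=\int e^y\,dG(y);$$

see Santaló (1976), Chapter 16, or van der Jagt, Jongbloed and Vittorietti (2023). Let $S$ be the *shape* of $K\cap H$, that is, its class under proper similarities, and put $Z=\frac12\log\operatorname{area}(K\cap H)$. The data are $n$ independent copies of

$$(S,X),\qquad X=Y+Z. \tag{1}$$

The law of $(S,Z)$ is known.

For a ball this is the problem of Wicksell (1925). Groeneboom and Jongbloed (1995) found its optimal rate $\sqrt{\log n/n}$. Golubev and Levit (1998) found the exact constant on Hölder classes, and Gili, Jongbloed and van der Vaart (2023) proved efficiency of the isotonic estimator. Golubev and Levit also observed that the problem sits exactly where regular functionals end and irregular ones begin. We ask whether this position is a consequence of sectioning or a peculiarity of the ball.

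Much less is known for other shapes. Unfolding formulas for spheroids go back to Wicksell (1926) and Cruz-Orive (1976). For broad classes of convex bodies, van der Jagt, Jongbloed and Vittorietti (2023) proved identifiability and consistency, without rates, using only the areas of the profiles. The shapes of the profiles were used in numerical unfolding for special polyhedra by Ohser and Mücklich (1995) and Ohser and Nippe (1997).

We give a complete answer for polyhedra and for $C^\infty$ bodies, with sizes bounded away from zero and infinity. Within these classes, the boundary behavior found by Golubev and Levit occurs only for balls and spheroids. Triaxial ellipsoids are harder. Every other shape allows the parametric rate.

The main difficulty is geometric. Parallel sections of an ellipsoid have one shape and a continuum of sizes, and this property is known to characterize ellipsoids [see the survey by Soltan (2019)]. In (1), however, the orientation of the particle is hidden, so one must also rule out families of similar sections whose planes tilt and turn. We differentiate such a family to obtain polynomial vector fields tangent to the boundary. This device appears, for central sections, in the work of Ivanov, Mamaev and Nordskova (2023) on Banach's isometric subspace problem.

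## 2. Main results

Fix $a<y<b$. For $\gamma>0$, let $j$ be the largest integer smaller than $\gamma$ and put

$$\|G\|_\gamma=\sup|G|+\sup_{x\ne x'}\frac{|G^{(j)}(x)-G^{(j)}(x')|}{|x-x'|^{\gamma-j}}.$$

Let $\mathcal G_\gamma$ be the class of distribution functions on $\mathbf R$ that are concentrated on $[a,b]$ and satisfy $\|G\|_\gamma\le L$. A convex body is called *smooth* if its boundary is $C^\infty$. No curvature condition is imposed.

**THEOREM 1.** *Let $K$ be a convex polyhedron, or a smooth convex body that is not an ellipsoid. There is an estimator $G_n(y)$, depending on neither $\gamma$ nor $L$, such that for all $\gamma>0$ and $L$,*

$$\sup_{G\in\mathcal G_\gamma}\mathbf E_G\big(G_n(y)-G(y)\big)^2\le \frac Cn ,$$

*where $C$ does not depend on $n$ or $y$. If $G\in\mathcal G_\gamma$ and $0<G(y)<1$, then $\sqrt n\,(G_n(y)-G(y))$ is asymptotically normal with mean zero.*

For the lower bounds, assume that $L>\|G_1\|_\gamma$ for some $C^\infty$ distribution function $G_1$ concentrated on $[a,b]$ with $G_1'(y)>0$. Put

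$$r_n=\inf_{\hat G_n}\sup_{G\in\mathcal G_\gamma}\mathbf E_G\big(\hat G_n(y)-G(y)\big)^2 .$$

**THEOREM 2.** *Let $\gamma>1/2$, and let $K$ be a convex polyhedron or a smooth convex body.*

(a) *If $K$ is not an ellipsoid, then $r_n\asymp n^{-1}$.*

(b) *If $K$ is a ball or a spheroid, then $r_n\asymp n^{-1}\log n$.*

(c) *If $K$ is an ellipsoid with three different axes, then $r_n=n^{-2\gamma/(2\gamma+1)+o(1)}$.*

The parametric rate comes from the following property of $K$.

**(D)** *There is a nonempty open set of planes meeting the interior of $K$ within which the sections of any one shape have at most countably many areas.*

**THEOREM 3.** *Every convex polyhedron satisfies* (D). *A smooth convex body satisfies* (D) *if and only if it is not an ellipsoid.*

The second assertion fails without smoothness. For a half-ball the profiles are discs or circular segments, and their radius has a continuous distribution given their shape.

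The estimator in Theorem 1 is a ratio of two sample means, whose summands solve a linear equation determined by $K$. We do not claim that its variance is minimal.

Sections 3 and 4 deduce Theorems 1 and 2 from Theorem 3, which is proved in Sections 5 and 6.

## 3. Upper bounds

Let $\mu_s$ be the conditional law of $Z$ given $S=s$, and put

$$I(t)=\mathbf E\,|\hat\mu_S(t)|^2 .$$

A set $E\subset\mathbf R$ is *thick* if $\inf_t|E\cap[t,t+T]|>0$ for some $T$. The Logvinenko–Sereda theorem [see Kovrijkine (2001)] states that, for a thick set $E$ and a bounded interval $J$,

$$\int|\hat g|^2\le C\int_E|\hat g|^2\qquad\text{for all } g\in L^2 \text{ supported in } J. \tag{2}$$

This takes care of the zeros of $\hat\mu_s$. Compact support serves a similar purpose in Meister (2007).

We first describe the law of $(S,Z)$ for an ellipsoid $\sum q_ix_i^2\le1$. A section is the parallel central section scaled by $\sqrt{1-\tau^2}$, where $\tau$ is uniform on $[0,1]$ and independent of the direction. Hence

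$$Z=Z_0+M, \tag{3}$$

where $M$ is half the log-area of the central section, and $Z_0$ is independent of $(S,M)$. The density of $Z_0$ is

$$p_0(z)=\frac{e^{2z}}{\sqrt{1-e^{2z}}},\quad z<0,\qquad |\hat p_0(t)|=\frac{\sqrt\pi}2\left|\frac{\Gamma(1+it/2)}{\Gamma(3/2+it/2)}\right|\asymp(1+|t|)^{-1/2}.$$

For a ball or a spheroid, $M$ is a function of $S$.

If $q_1<q_2<q_3$, the quadratic form restricted to a central plane has eigenvalues $\lambda_1\in[q_1,q_2]$ and $\lambda_2\in[q_2,q_3]$. These are the sphero-conal coordinates of the normal. In them the area element of the sphere is proportional to $(\lambda_2-\lambda_1)\prod_{i,j}|\lambda_j-q_i|^{-1/2}d\lambda_1d\lambda_2$. The law of the normal has the width of $K$ as an additional smooth positive factor.

Identify $S$ with $s=\log(\lambda_2/\lambda_1)$ and put $\xi=\log\lambda_1$. Then $M=\mathrm{const}-s/4-\xi/2$. Up to a smooth positive factor, $(s,\xi)$ has density

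$$s\,A_s(\xi),\qquad A_s(\xi)=a_1(\xi)\,a_2(\xi+s), \tag{4}$$

where $a_i$ is the arcsine density on $[\log q_i,\log q_{i+1}]$.

**LEMMA 1.** *The inequality $I(t)\ge c(1+|t|)^{-2\beta}$ holds on a thick set, with $\beta=0$ under* (D), *with $\beta=1/2$ for balls and spheroids, and with $\beta=1$ for the other ellipsoids.*

**PROOF.** Under (D), the conditional law of $H$ given $S$ charges the open set in (D) with positive probability, and $\mu_S$ then has an atom. Let $Z,Z'$ be conditionally independent copies given $S$. Then $\delta=\mathbf P\{Z=Z'\}>0$ and $I(t)=\mathbf Ee^{it(Z-Z')}$. By dominated convergence, the mean of $I$ over $[t,t+T]$ tends to $\delta$ as $T\to\infty$, uniformly in $t$. Since $0\le I\le1$, the set $\{I\ge\delta/2\}$ is thick.

For balls and spheroids, $I=|\hat p_0|^2$.

In the last case, restrict $s$ to a short interval on which the singularities of the two factors in (4) stay apart. The conditional density of $M$ has inverse square root singularities at its endpoints $m_1(s)<m_2(s)$ and is smooth between them. Uniformly in these $s$, its Fourier transform is

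$$t^{-1/2}\big(c_1e^{itm_1}+c_2e^{itm_2}+o(1)\big),\qquad t\to\infty,$$

with $|c_1|,|c_2|$ and $m_2-m_1$ bounded away from zero. The contribution of these $s$ to $t^2I(t)$ is thus bounded, and its means over intervals of a fixed large length are bounded below. This again gives a thick set. □

By (3), $\mu_S$ has no atoms for an ellipsoid. The first paragraph of the proof therefore shows that ellipsoids do not satisfy (D).

For a weight $w$, write $\|g\|_w^2=\int|\hat g|^2w^2$. We use the two weights

$$w=1\qquad\text{and}\qquad w=w_*=\frac{(1+|t|)^{1/2}}{\log(e+|t|)}.$$

Let $J=(a-1,b+1)$.

**LEMMA 2.** *Let $\beta$ be as in Lemma 1 and put $w_\beta=(1+|t|)^\beta w$. If $\|\ell\|_{w_\beta}<\infty$, there is a function $\psi(s,x)$ such that*

$$\mathbf E\,\psi(S,x+Z)=\ell(x)\ \text{ for a.e. } x\in J,\qquad \mathbf E\|\psi(S,\cdot)\|_w^2\le C\|\ell\|^2_{w_\beta}.$$

**PROOF.** Take a nonzero real $\vartheta\in C_c^\infty$. The function $w_\beta^{-1}*|\hat\vartheta|^2$ is comparable to $w_\beta^{-1}$, and it is the Fourier transform of a compactly supported distribution. Apply (2) to the convolution of this distribution with $g\in C_c^\infty(J)$. We obtain

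$$\|g\|^2_{1/w_\beta}\le C\int_E\frac{|\hat g|^2}{w_\beta^2}\le C\int\frac{|\hat g|^2I}{w^2}=C\,\mathbf E\|\mu_S*g\|^2_{1/w}.$$

Thus $\mu_S*g\mapsto\int\ell g$ is a linear functional of norm at most $C\|\ell\|_{w_\beta}$, for the Hilbert norm on the right. The Riesz theorem gives $\psi$, with the stated bound, such that $\int\ell g=\mathbf E\int\psi(S,x)(\mu_S*g)(x)\,dx$ for all such $g$. □

**PROOF OF THEOREM 1.** By Theorem 3 we may take $\beta=0$. Let

$$\ell_y(x)=e^{-x}\mathbf 1\{a-1\le x\le y\}.$$

Since $|\hat\ell_y(t)|\le C/(1+|t|)$, the norms $\|\ell_y\|_{w_*}$ are bounded. Take $\psi$ from Lemma 2 with $w=w_*$. Choose $\kappa\in C_c^\infty(-1/4,1/4)$ with integral one, and put

$$\psi_h(s,x)=\int\psi(s,x+hv)\kappa(v)\,dv,\qquad T_n(y)=\frac1n\sum_{i=1}^n\psi_h(S_i,X_i).$$

For $0<h\le1$,

$$\mathbf E_GT_n(y)=\frac1{m(G)}\int e^{-hv}G(y-hv)\kappa(v)\,dv. \tag{5}$$

With $h=e^{-n}$, this differs from $G(y)/m(G)$ by an exponentially small amount.

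To bound the variance, put $\gamma'=\min(\gamma,1)$. Given $S=s$, the law $F_s=\mu_s*G^b$ of $X$ gives mass at most $Cr^{\gamma'}$ to every interval of length $r$. If a function $f_j$ has spectrum in $[-2^j,2^j]$, then $f_j=f_j*2^j\chi(2^j\cdot)$ for a fixed Schwartz function $\chi$. The Cauchy–Schwarz inequality gives

$$\int|f_j|^2dF_s\le C2^{j(1-\gamma')}\|f_j\|_2^2 .$$

Sum over dyadic frequency blocks and use $\sum j^22^{-j\gamma'}<\infty$. It follows that

$$\int|f|^2dF_s\le C\|f\|_{w_*}^2\qquad\text{whenever } \hat f\in L^1. \tag{6}$$

Hence $\mathbf E_G\psi_h^2(S,X)\le C$, uniformly in $h$, $y$ and $G\in\mathcal G_\gamma$.

The same construction at $b+1$ estimates $1/m(G)$. Let $G_n(y)$ be $T_n(y)/T_n(b+1)$, truncated to $[0,1]$ and set to zero if the denominator vanishes. Since $1/m(G)\ge e^{-b}$, the error of $G_n(y)$ is at most a constant times the sum of the errors of the two means. This proves the risk bound.

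By (6), $\psi_h(S,X)$ converges in $L^2(\mathbf P_G)$ as $h\to0$. The central limit theorem and the delta method finish the proof. □

**UPPER BOUNDS IN THEOREM 2.** Only ellipsoids remain. Choose $\kappa$ with vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Repeat the construction with $w=1$, and with $\ell_y$ replaced by $\int\ell_y(\cdot+hv)\kappa(v)\,dv$. Then (5) holds with $\kappa*\kappa$ in place of $\kappa$, so the bias is $O(h^\gamma)$.

For $\gamma>1/2$ the density $p_0*G^b$ is bounded, because $\sum2^{j/2}2^{-j\gamma'}<\infty$. By (3), the densities of the $F_s$ have the same bound. Lemma 2 now bounds the variance by $Cn^{-1}\log(1/h)$ if $\beta=1/2$, and by $C(nh)^{-1}$ if $\beta=1$. Take $h=n^{-1/(2\gamma)}$ and $h=n^{-1/(2\gamma+1)}$, respectively. □

## 4. The lower bounds

We use the two-point bound [Tsybakov (2009), Chapter 2]. If $G_\pm\in\mathcal G_\gamma$ give laws of one observation at $\chi^2$-distance $O(1/n)$, then $r_n\ge c(G_+(y)-G_-(y))^2$.

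Fix a small $\delta$ such that $G_1'>0$ on $[y-4\delta,y+4\delta]$. Let $W$ be a $C^\infty$ distribution function concentrated on $[-1,1]$. For a measure $\pi$ on $(0,\delta]$ with small total mass $|\pi|$, define

$$G_\pm^b=(1-|\pi|)G_1^b+\int W\Big(\frac{\cdot-y\mp r}{r}\Big)\pi(dr).$$

The corresponding $G_\pm$ belong to $\mathcal G_\gamma$ when $\int r^{-\gamma}\pi(dr)$ is small enough. Write $G(y)=\int_{-\infty}^ye^{-x}dG^b/\int e^{-x}dG^b$. The two numerators differ by at least $e^{-y}|\pi|$, and the denominators by $O(\delta|\pi|)$. Thus

$$G_-(y)-G_+(y)\ge c|\pi| .$$

*Part* (a). Let $\pi$ be a mass $n^{-1/2}$ at $\delta$. Even for direct observations of $Y$, we have $\chi^2=O(1/n)$.

For ellipsoids, let $f_\pm=p_0*G_\pm^b$ be the densities of $Y+Z_0$, and put $k=f_+-f_-$. Then $f_\pm(x)\ge ce^{2x}$ for $x\le y+3\delta$, and $k(x)=0$ for $x>y+2\delta$. The bounds $p_0(z)\le Ce^{2z}(1+|z|^{-1/2})$ and $|p_0'(z)|\le Ce^{2z}(1+|z|^{-3/2})$ give

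$$|k(x)|\le Ce^{2x}\int r\big(1+(r+|x-y|)^{-3/2}\big)\pi(dr). \tag{7}$$

*Part* (b). Let $\pi(dr)=(n\log n)^{-1/2}dr/r$ on $[h,\delta]$, with $h=n^{-1/(2\gamma)}$. Then $\int r^{-\gamma}\pi(dr)\to0$ and $|\pi|^2\asymp n^{-1}\log n$. By (7),

$$|k(x)|\le C(n\log n)^{-1/2}e^{2x}\big(1+(h+|x-y|)^{-1/2}\big),$$

so $\int k^2/f_-=O(1/n)$. By (3), the data are a randomization of $Y+Z_0$, and the same bound holds for them.

*Part* (c). Let $\pi$ be a mass $\varepsilon h^\gamma$ at $h$, with $\varepsilon$ small and fixed. On its support $[\xi_-,\xi_+]$, the function $A_s$ in (4) is at least $c((\xi-\xi_-)(\xi_+-\xi))^{-1/2}$. Its mass within distance $\delta$ of either endpoint is therefore bounded below, uniformly in $s$. Consequently the two densities of $(S,X)$ are at least $cse^{2x}$ wherever they differ.

Let $p>1$ be close to $1$, and define $r<2$ by $1/p+1/r=3/2$. Young's inequality gives

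$$\chi^2\le C\|e^{-x}k\|_p^2\int\|A_s\|_r^2\,ds .$$

The integral is finite by a second application of Young's inequality, since $a_i^r\in L^{4/(2+r)}$. By (7), $\chi^2\le Ch^{2\gamma-1+2/p}$. Hence $r_n\ge c_p\,n^{-2\gamma/(2\gamma-1+2/p)}$, and we let $p\downarrow1$. □

## 5. Similar sections

Let $\Sigma=\partial K$, with outer unit normal $N$, and let $C_H=\Sigma\cap H$. Unless stated otherwise, planes meet the interior of $K$. From now on $n$ denotes the normal of a plane, and $p=(x,y,z)$ a point.

A *similarity field* has the form

$$V(p)=\alpha p+\omega\times p+v.$$

It is a *Killing field* if $\alpha=0$. Let $\mathcal T_H$ be the space of similarity fields with $N\cdot V=0$ at all points of $C_H$ where $N$ is defined.

**LEMMA 3.** *Let $K$ be smooth or a polyhedron. If $\mathcal T_H$ consists of Killing fields for all $H$ in a nonempty open set, then* (D) *holds.*

**PROOF.** For a polyhedron, discard the planes through vertices. Fix a plane $\Pi$ and put $L(g)=gK\cap\Pi$, where $g$ is a proper similarity such that $H=g^{-1}\Pi$ lies in the open set.

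The moments of $L(g)$ are smooth in $g$. The derivative of a moment along $g\exp(tV)$ is the integral over $\partial L(g)$ of the corresponding monomial times a positive multiple of $N\cdot V$. The common kernel of these derivatives is thus $\mathcal T_H$.

Choose an isometry $g_0$ at which $\dim\mathcal T_H$ is minimal. Near $g_0$, finitely many moments form a map of constant rank whose differential has kernel $\mathcal T_H$. The logarithmic derivative of the ratio of $g$ is $\alpha$, which vanishes on this kernel. By the constant rank theorem, $L(g)$ determines the ratio of $g$ in a neighborhood of $g_0$.

For $H$ near $g_0^{-1}\Pi$, choose isometries $g_H$ near $g_0$ with $g_HH=\Pi$. Suppose that $L(g_H)=\sigma L_0$ and $L(g_{H'})=\sigma'L_0$, for a fixed figure $L_0$ and similarities $\sigma,\sigma'$ of $\Pi$, extended to $\mathbf R^3$. Then $g_H$ and $\sigma\sigma'^{-1}g_{H'}$ give the same profile. If $\sigma\sigma'^{-1}$ lies in a fixed small neighborhood of the identity, its ratio must therefore be one. The similarity group is separable, so only countably many ratios of $\sigma$ occur. □

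**PROOF OF THEOREM 3 FOR POLYHEDRA.** Consider the open set of planes that separate the endpoints $p_1,p_2$ of an edge from all other vertices. Such a plane crosses every face at $p_1$ or $p_2$. Let $V\in\mathcal T_H$. Differentiating $N_i\cdot V=0$ along the side lying in a face with normal $N_i$ gives

$$\omega\cdot\eta_i=0,\qquad \eta_i=n-(n\cdot N_i)N_i .$$

Choose three independent normals at $p_1$. We claim that $\det(\eta_1,\eta_2,\eta_3)$ is a nonzero polynomial in $n$. For $n\perp N_1$ it equals $(n\cdot N_2)(n\cdot N_3)\det(n,N_2,N_3)$, which vanishes identically only if $N_1\perp N_2,N_3$. By symmetry, only an orthonormal triple remains, and then the determinant is $\pm2\prod(n\cdot N_i)$.

Thus $\omega=0$ on an open set of planes. Each $N_i\cdot V$ is then constant on its face, so $V(p_1)=V(p_2)=0$ and $V=0$. Lemma 3 applies. □

## 6. Smooth bodies

Suppose that $K$ is smooth, is not an ellipsoid, and violates (D). We derive a contradiction.

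The Maschke–Pick–Berwald theorem states that a connected nondegenerate surface lies on a quadric exactly when its affine cubic form vanishes [Nomizu and Sasaki (1994), Chapter II]. A component of the positively curved part of $\Sigma$ cannot lie on a quadric. Otherwise its curvature would be bounded below, so it would be closed and equal to $\Sigma$. Hence there is a nonempty open set $\Sigma_0\subset\Sigma$ with positive curvature and no umbilics, no open part of which lies on a quadric.

The main step is the following.

**PROPOSITION.** *Every nonempty open set $\mathcal O$ of planes meeting $\Sigma_0$ has a nonempty open subset on which one fixed nonzero field belongs to all $\mathcal T_H$.*

Below, "shrinking" means replacing $\mathcal O$ by a nonempty open subset.

**LEMMA 4.** *Suppose that each $C_H$, $H\in\mathcal O$, lies on an algebraic curve of degree at most $k$. After shrinking, all $C_H$ lie on a surface $\Phi=0$ of degree $d\le k$, and each $\Phi|_H$ is irreducible of degree $d$.*

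**PROOF.** At each point of $C_H$, some irreducible factor of its equation vanishes to infinite order along $C_H$. Two different factors cannot do so, since their ideal contains a nonzero polynomial in either coordinate alone. By connectedness, $C_H$ lies on one irreducible curve.

Take $H_0,H_1\in\mathcal O$ whose sections cross, and $kD+1$ planes parallel and close to $H_0$. Vanishing on their sections imposes $O(D^2)$ linear conditions on a polynomial of degree $D$. For large $D$ there is a nonzero solution. By Bézout's theorem it vanishes on every section close to $C_{H_1}$. By Baire's theorem, one irreducible factor $\Phi$ does so for an open set of planes. Generic plane sections of $\Phi=0$ are irreducible by Bertini's theorem. □

By Lemma 4 with $k=2$, we may shrink so that no $C_H$ is an ellipse. It follows that

$$\text{no nonzero affine vector field on } H \text{ is tangent to } C_H. \tag{8}$$

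Indeed, a field with a line of zeros has constant direction. Any other field has at most one zero and no homoclinic orbit. So $C_H$ would be a periodic orbit, and hence an ellipse.

Shrinking again, we make $\mathcal T_H$ a smooth vector bundle. By Lemma 3 we may assume that each fiber contains a field with $\alpha=1$. We may also assume that $N\cdot n\ne0$ at some point of $C_H\cap\Sigma_0$.

Use Cartesian coordinates in which $H=\{z=0\}$. Nearby planes are $z=m(x,y)$ with $m$ affine. Let $V$ be a smooth section of $\mathcal T$, and let $V_m$ be its derivative in the direction $m$. On $\Sigma$, the normal component of the field attached to the plane $z=m$ has the form $(z-m)u$ with $u$ smooth. Differentiating in $m$ gives

$$N\cdot V=0,\qquad N\cdot V_m+mu=0\qquad\text{on } C_H. \tag{9}$$

Here $u$ depends linearly on the value $V\in\mathcal T_H$. We compare $V_m$ with the Killing field $R_m=me_3-z\nabla m$, for which $N\cdot R_m=mN_3$ on $C_H$.

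**LEMMA 5.** *If $u$ is a constant multiple of $N_3$ on $C_H$ for all $H\in\mathcal O$ and all $V\in\mathcal T_H$, then the conclusion of the Proposition holds.*

**PROOF.** Regard $R$ as a one-form on $\mathcal O$ with values in the Killing fields. It is injective modulo $\mathcal T$. By (9), $dV\equiv c(V)R$ modulo $\mathcal T$, where $c$ is a linear functional on $\mathcal T$. If $c\equiv0$, then $\mathcal T$ is locally constant and we are done. Otherwise shrink, and choose a section $V'$ with $c(V')=1$.

For a section $V$ of $\ker c$, write $dV\equiv\rho V'$ modulo $\ker c$, with a scalar one-form $\rho$. The identity $d^2V=0$ gives $\rho\wedge R\equiv0$ modulo $\mathcal T$, so $\rho=0$. Thus $\ker c$ is locally constant, and we are done unless it is zero.

In that case $\mathcal T$ is spanned by a section $V$ with $\alpha=1$. Its derivatives are Killing fields, so $dV=cR$ exactly, with $c\ne0$. The rotational part of this equation is $d\omega=c\,n\times dn$. The component along $n$ of the exterior derivative of the right side is $2c$ times the area form of the sphere of normals. This contradicts $d^2\omega=0$. □

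We may therefore shrink and fix a section $V$ with $\alpha\equiv1$ for which

$$u \text{ and } N_3 \text{ are linearly independent on } C_H. \tag{10}$$

All $V_m$ are then Killing fields. For $p\in H$, let $\mathbf A(p)$ be the $4\times4$ matrix with rows

$$(V(p),0),\quad (V_1(p),1),\quad (V_x(p),x),\quad (V_y(p),y).$$

Its entries are affine in $p$. By (9) it annihilates $(N,u)$ on $C_H$. So $\Delta_H=\det\mathbf A$ is a polynomial of degree at most four that vanishes on $C_H$.

**LEMMA 6.** *The polynomial $\Delta_H$ cannot be identically zero for all $H$ in a nonempty open subset of $\mathcal O$.*

**PROOF.** Suppose that it is.

*Step 1. The matrix $\mathbf A$ has a nonzero left null vector of degree at most one.* If the generic rank is two, then $V_x-xV_1$ is parallel to $V$ on $H$. The components of $V|_H$ are coprime, so $V_x-xV_1$ is an affine function times $V$, as required.

If the generic rank is three, the adjugate is the product of a polynomial right null vector and a polynomial left null vector. Their degrees add up to at most three. Suppose that the right one has degree at most one. It is proportional to $(N,u)$ on $C_H$; here we take the left one with coprime entries, so that it has finitely many zeros. Rotating the first two components of the right one then contradicts (8). Hence the left one has degree at most one.

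*Step 2. The zero of $V$ lies in $H$.* By Step 1,

$$c(p)V(p)+V_{m_p}(p)=0,\qquad m_p(p)=0,$$

where $c$ and $p\mapsto m_p$ are affine and $m_p\not\equiv0$. The form $m_p(p')$ is antisymmetric. So $m_p$ vanishes on the line joining $p$ to a fixed projective point $p_0$.

Let $\Lambda$ be a line through $p_0$, with unit direction $e$, arc length $t$ and equation $m^\Lambda=0$. For $p\in\Lambda$ we may write $m_p=tm^\Lambda$ if $p_0$ is finite, measuring $t$ from $p_0$, and $m_p=m^\Lambda$ otherwise. Along $\Lambda$, a Killing field has constant $e$-component, while $V\cdot e=t+\mathrm{const}$. Hence $c$ is constant, and $c=0$ if $p_0$ is at infinity.

If $c=0$, then $V_{m^\Lambda}$ vanishes on $\Lambda$ and is a multiple of $R_{m^\Lambda}$. By (9), this contradicts (10). Thus $p_0$ is finite, $c\ne0$ and

$$V(p)=(p-p_0)+\omega\times(p-p_0),\qquad V_{m^\Lambda}=-c(e+\omega\times e)\ \text{ on }\Lambda .$$

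The point $p_0$ is the unique zero of $V$, so it is smooth in $H$. Differentiating the first formula and comparing with the second gives

$$dp_0(m^\Lambda)=ce,\qquad d\omega(m^\Lambda)\parallel e. \tag{11}$$

Also $n\cdot dp_0(m)=m(p_0)$, because $p_0\in H$. Therefore $H\mapsto p_0$ is a local diffeomorphism. We now regard $H$ and $\omega$ as functions of $p_0$.

*Step 3. The plane field $H$ is orthogonal to a Killing field.* Write it locally as $dz=A\,dx+B\,dy$, and put $D_1=\partial_x+A\partial_z$ and $D_2=\partial_y+B\partial_z$. By (11), moving the point in a direction $e$ within the plane turns the plane about $e$ at a nonzero rate. This means that

$$D_1A=D_2B=0,\qquad D_1B=-D_2A=\theta\ne0 .$$

Put $f=|\theta|^{-1/2}$. Applying $[D_1,D_2]=2\theta\partial_z$ to $A$ and $B$ gives $D_1\log f=A_z$ and $D_2\log f=B_z$. Applying it to $\log f$ gives $-\theta_z=2\theta_z$, so $f_z=0$.

These identities say that the derivative of $\xi=f\cdot(-A,-B,1)$ has zero symmetric part. Thus $\xi$ is a Killing field. Since $\theta\ne0$, we have $\xi\cdot\operatorname{curl}\xi\ne0$.

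*Step 4. The map $\omega$ has the form $\lambda p+\omega_0$.* Choose coordinates in which $\xi$ is proportional to $(-y,x,k)$, with $k\ne0$. Let $D_1,D_2$ be the derivatives along $E_1=(1,0,y/k)$ and $E_2=(0,1,-x/k)$. Their bracket $T$ commutes with both. By (11), $D_i\omega=\lambda E_i$ for a function $\lambda$. Hence

$$T\omega=(D_1\lambda)E_2-(D_2\lambda)E_1-(2\lambda/k)e_3 .$$

In the identity $D_iT\omega=(T\lambda)E_i$, compare the coefficients of $e_3$ in the basis $E_1,E_2,e_3$. This gives $D_i\lambda=0$. So $\lambda$ is constant, and then so is $\omega-\lambda p$.

*Step 5. Conclusion.* Extend $\xi$ and $\omega$ to $\mathbf R^3$ by their formulas, and let $p$ lie on one of our sections. As $H$ runs through our planes containing $p$, the point $p_0$ fills an open part of $p+\xi(p)^\perp$. Moreover,

$$V(p)=(p-p_0)+\omega(p)\times(p-p_0).$$

All these vectors are orthogonal to $N(p)$. Hence $N$ is parallel to the nowhere vanishing field

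$$\Xi=\xi+\omega\times\xi+(\omega\cdot\xi)\omega .$$

If $\lambda=0$, then $\Xi$ is affine, contrary to (8). Otherwise take $\lambda p+\omega_0$ as the new variable $p$. Write $\xi=v+a\times p$, where $a\cdot v\ne0$, and put $b=a-v$. Then

$$\Xi=v+b\times p+|p|^2a-(b\cdot p)p,\qquad \operatorname{curl}\Xi=2b-(2a+b)\times p .$$

Since $\Xi$ is normal to an open part of $\Sigma_0$, the polynomial $\Gamma=\Xi\cdot\operatorname{curl}\Xi$ vanishes there. Its cubic part is $\Gamma_3=-|p|^2\det(a,b,p)$, and $\Gamma(0)=2b\cdot v$.

If $b=0$, then $\Xi$ has constant direction, which is impossible. If $b\ne0$ is parallel to $a$, then $\Gamma$ is a nonzero polynomial of degree at most two, contrary to the choice of $\Sigma_0$.

Otherwise $\Gamma$ is a cubic, and it is irreducible by the choice of $\Sigma_0$. It therefore divides $\Xi\times\nabla\Gamma$. So $\Gamma_3$ divides $(|p|^2a-(b\cdot p)p)\times\nabla\Gamma_3$. Take $p\ne0$ in the span of $a,b$ with $p\perp b$. Then $\Gamma_3(p)=0$, whereas this cross product equals $-|p|^4a\times(a\times b)\ne0$. □

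Shrink so that $\Delta_H\not\equiv0$ throughout. By Lemma 4, the sections lie on an irreducible surface $\Phi=0$ of degree $3$ or $4$, and $P=\Phi|_H$ divides $\Delta_H$. Write $\Phi_k$ for the homogeneous parts of $\Phi$. Tangency of $V$ along $C_H$ gives

$$V\cdot\nabla\Phi-c\Phi=zU,\qquad \deg U<\deg\Phi, \tag{12}$$

with a constant $c$. To prove the Proposition, it remains to find a nonzero similarity field tangent to the whole surface $\Phi=0$.

**LEMMA 7.** *If $\deg\Phi=3$, then $\Phi=0$ is a surface of revolution.*

**PROOF.** An irreducible real cubic curve containing a smooth oval is nonsingular in the complex projective plane. This applies to $P$.

Put $Q=\Phi_z|_H$ and restrict $U$ to $H$. On $C_H$ the vector $(\nabla\Phi,U)$ is proportional to $(N,u)$. So $Q$ and $U$ are independent by (10). Each constant linear combination of the rows of $\mathbf A$ yields an identity

$$W\cdot\nabla P+\mu Q+mU=cP, \tag{13}$$

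where $W$ is a planar similarity field, $\mu,m$ are affine, and $c$ is constant. Not all these constants vanish, since $\Delta_H\not\equiv0$. A nonzero combination with $(W,c)=0$ has $m\ne0$, and so gives a nontrivial relation $\mu Q+mU=0$.

Homogenize with a variable $w$, treating $Q,U$ as quadratic forms, and let $\mathcal I=(Q,U)$. The identities (13) are linear relations modulo $\mathcal I$ among

$$wP_x,\quad wP_y,\quad xP_x+yP_y,\quad xP_y-yP_x,\quad P. \tag{14}$$

Suppose first that $Q,U$ have a common linear factor. There are then at least three independent relations among (14).

If the factor is $w$, note that the last two forms in (14) are independent modulo $w$, since a real binary cubic is not an eigenvector of the rotation generator. By Euler's identity, the relations say that $wP_x,wP_y,wP_w\in\mathcal I$. Then $P$ is singular at the common zero of $Q/w$ and $U/w$.

Otherwise take the factor to be $y$. Put $f=P(x,0)$ and $g=P_y(x,0)$. The functions $f',xf',g,xg,f$ span at most two dimensions. Hence either $f=C(x-x_0)^j$ with $j\ge2$ and $g$ is a constant multiple of $f'$, or $f$ is affine and $g$ is constant. Then $P$ is singular at $(x_0:0:1)$ or at $(1:0:0)$, respectively.

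Thus $Q,U$ are coprime, and there are four independent relations. The forms (14) are congruent to $b_1F,\dots,b_5F$ for one cubic form $F$ and real numbers $b_i$. Since some relation has $c\ne0$, we may take $(b_1,\dots,b_4)\ne0$. Multiplying the third and fourth forms by $w$ shows that $L_1F,L_2F\in\mathcal I$, where

$$L_1=b_1x+b_2y-b_3w,\qquad L_2=b_2x-b_1y-b_4w .$$

Choose a linear combination $D$ of $P_x,P_y,P_w$ that vanishes at no common zero of $Q,U$. It is not a zero divisor modulo the complete intersection $\mathcal I$. Also, $wD$ is congruent to a constant multiple of $F$. Therefore $wL_1,wL_2$ lie in the span of $Q,U$.

By coprimality, $L_1,L_2$ are dependent. So $b_1=b_2=0$, and

$$w^2,\ wP_x,\ wP_y\in\mathcal I .$$

It follows that $P_x,P_y$ are dependent modulo $w$. The leading form of $P$ is thus a cube. This holds for an open set of planes, so $\Phi_3=(\nu\cdot p)^3$ for some $\nu\ne0$.

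Take $H$ generic, with the $y$-axis along $\nu\times n$. Up to constant factors,

$$Q=x^2+u_1x+u_2y+u_0,\qquad P=x^3+p_{11}xy+p_{02}y^2+\cdots,$$

where the omitted terms are combinations of $x^2,x,y,1$. Nonsingularity at $(0:1:0)$ gives $p_{02}\ne0$. Modulo the cubic forms in $\mathcal I=(w^2,Q)$, and with $w=1$,

$$P\equiv(p_{11}-u_2)xy+p_{02}y^2,\qquad xP_x+yP_y\equiv(2p_{11}-3u_2)xy+2p_{02}y^2 .$$

These are dependent, while $xy$ and $y^2$ are independent in the quotient. So $u_2=0$.

This says that the Hessian of $\Phi_2$ vanishes on the pair $(\nu\times n,n)$, for an open set of $n$. Hence $\Phi_2$ is invariant under rotations about $\nu$. Since $p_{02}\ne0$, a translation orthogonal to $\nu$ makes $\Phi_1$ invariant too. □

**LEMMA 8.** *If $\deg\Phi=4$, then some nonzero similarity field is tangent to $\Phi=0$.*

**PROOF.** In the linear part of $\mathbf A$, every $2\times2$ minor of the first two columns is a multiple of $x^2+y^2$. So is the quartic part of $\Delta_H$. Since $\Delta_H$ is a nonzero constant multiple of $P$,

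$$\Phi_4=|p|^2q$$

for a quadratic form $q$. From here on, the coordinates are adapted to $\Phi$ rather than to $H$.

Let $\Omega_1,\Omega_2,\Omega_3$ be the infinitesimal rotations about the axes. Suppose that the conclusion fails. Then the eight polynomials

$$\Phi,\qquad p\cdot\nabla\Phi-4\Phi,\qquad \partial_i\Phi,\qquad \Omega_i\Phi$$

are independent. By (12), their span $\mathcal V$ contains a nonzero polynomial vanishing on $H$. This is a determinantal condition, so it holds for every plane in $\mathbf R^3$.

The condition survives the substitution $p\mapsto tp$ and the limit $t\to\infty$ in the Grassmannian. The limit of $\mathcal V$ is the eight-dimensional space $\bigoplus\mathcal V_k$, where $\mathcal V_k$ consists of the leading forms of degree $k$ of elements of $\mathcal V$. Applying the condition to the plane $n\cdot p=1$, we find, for every $n\ne0$, forms $F_k\in\mathcal V_k$, not all zero, with

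$$\sum_{k=0}^4(n\cdot p)^{4-k}F_k=0. \tag{15}$$

We use one observation twice. Let $q'$ be a quadratic form that is not a multiple of $|p|^2$, and let $F\ne0$ be a form of degree $k\le2$. For generic $n$ and linear $L$,

$$Lq'\equiv(n\cdot p)^{3-k}F \pmod{|p|^2}\ \Longrightarrow\ k=2,\ \ L=\lambda\,n\cdot p,\ \ F=\lambda q'+\mu|p|^2. \tag{16}$$

To see this, consider the two zeros of $n\cdot p$ on the complex conic $|p|^2=0$, at which $q'\ne0$.

There are four cases. Angle brackets denote linear span.

*Case 1: $q=|p|^2$.* Here $\mathcal V_4=\langle|p|^4\rangle$, so $F_4=0$. Also $\mathcal V_3\supset|p|^2\langle x,y,z\rangle$. Translate so that $\Phi_3$ is harmonic.

If $\Phi_3$ has no axis of revolution, then $\Phi_3$ and the $\Omega_i\Phi_3$ are independent. So $\dim\mathcal V_3=7$, and (15) is impossible.

If $\Phi_3\ne0$ has the $z$-axis as an axis of revolution, then $\mathcal V_3=|p|^2\langle x,y,z\rangle+z^2\langle x,y,z\rangle$. The one remaining leading form is $F=\Omega_3\Phi_k$, with $k\le2$. By (15) and (16), $F\in\langle z^2,|p|^2\rangle$. But the range of $\Omega_3$ contains no nonzero invariant form.

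If $\Phi_3=0$, then (15) becomes

$$\kappa|p|^2+F_2+(n\cdot p)F_1+(n\cdot p)^2F_0=0.$$

When $\Phi_2$ has distinct eigenvalues, $\mathcal V_2=\langle\Phi_2,xy,xz,yz\rangle$ in principal axes, and $\mathcal V_1=\mathcal V_0=0$. There is no nontrivial relation. When $\Phi_2$ has exactly two equal eigenvalues, $\mathcal V_2=\langle\Phi_2,xz,yz\rangle$, $\mathcal V_1=\langle\Omega_3\Phi_1\rangle$ and $\mathcal V_0=0$. Restriction to $z=0$ gives $F_1=0$ for generic $n$, and the other terms then vanish too. When $\Phi_2$ is a multiple of $|p|^2$, the polynomial $\Phi$ has an axis of revolution, contrary to our supposition.

*Case 2: $q=\sum q_ix_i^2$ with distinct $q_i$.* Now $\mathcal V_4=|p|^2\langle q,xy,xz,yz\rangle$. Besides these and the three forms $\partial_i\Phi_4$, there is one more leading form $F$, of degree $k\le3$. Since $n\cdot p$ divides $F_4$, equation (15) reads

$$\kappa|p|^2L_n+2(v\cdot p)q+|p|^2\,v\cdot\nabla q=t(n\cdot p)^{3-k}F,\qquad L_n=\sum\frac{q_ix_i}{n_i}.$$

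If $t=0$, reduction modulo $|p|^2$ gives $v=0$, and then $\kappa=0$. So take $t=1$.

If $k=3$, the same reduction shows that $v$, and hence $\kappa L_n$, does not depend on $n$. At least two $q_i$ are nonzero, so $\kappa=0$. Then $F$ lies in the span of the $\partial_i\Phi_4$, which is false.

If $k\le2$, then (16) gives $F=\lambda q+\mu|p|^2$ and $2v=\lambda n$. Therefore $\kappa q_i=(\mu-\lambda q_i)n_i^2$. Using two nonzero $q_i$ and varying $n$ gives $\lambda=\mu=0$, again a contradiction.

*Case 3: $q=\lambda|p|^2+z^2$ with $\lambda\ne0$.* The leading part of (12) shows that $n\cdot p$ divides $(4-c)q+2z(\omega\times p)_3$. For generic $n$, restriction to $z=0$ gives $c=4$, and then $\omega\parallel e_3$. The linear parts of $V_1,V_x,V_y$ are therefore proportional. The quartic part of $\Delta_H$ vanishes, although $P$ divides $\Delta_H\not\equiv0$.

*Case 4: $q=z^2$.* Here $\mathcal V_4=z|p|^2\langle x,y,z\rangle$. Put $\mathcal B=\langle z|p|^2,z^2x,z^2y,z^3\rangle$. On cubic forms modulo $\mathcal B$, the operator $\Omega_3$ has no real eigenvalue.

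If $\Phi_3\notin\mathcal B$, it follows that $\mathcal V_3=\langle\partial_i\Phi_4,\Phi_3,\Omega_3\Phi_3\rangle$ is five-dimensional and does not contain $z|p|^2$. This contradicts (15). So $\Phi_3\in\mathcal B$, and after a translation

$$\Phi=z^2|p|^2+A(x,y)+(B+zB')\cdot(x,y)+c_3z^3+c_2z^2+c_1z+c_0,$$

with a quadratic form $A$ and vectors $B,B'\in\mathbf R^2$.

Parametrize nonhorizontal planes as $y=a+bz$, in coordinates rotated through an angle $\phi$ about the $z$-axis. The entries of $A,B,B'$ then depend on $\phi$. With $\sigma=\sqrt{1+b^2}$, the variables $x$ and $t=\sigma z$ are Cartesian coordinates on the plane. The restriction of $\sigma^2\Phi$ is $t^2(x^2+t^2)$ plus the following terms.

| Monomial | Coefficient $I$ | Weight $w$ |
|---|---|---|
| $t^3$ | $(2ab+c_3)/\sigma$ | 1 |
| $t^2$ | $a^2+A_{22}b^2+B_2'b+c_2$ | 2 |
| $x^2$ | $\sigma^2A_{11}$ | 2 |
| $xt$ | $\sigma(2A_{12}b+B_1')$ | 2 |
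| $x$ | $\sigma^2(2A_{12}a+B_1)$ | 3 |
| $t$ | $\sigma((2A_{22}b+B_2')a+B_2b+c_1)$ | 3 |
| $1$ | $\sigma^2(A_{22}a^2+B_2a+c_0)$ | 4 |

Move the plane by the flow of $V$. To first order, the section changes by a similarity with unit rate of expansion. The only infinitesimal similarities preserving this normal form are dilations about the origin. Each coefficient $I$ therefore changes at rate $wI$. So the four columns

$$(\partial_\phi I),\qquad(\partial_bI),\qquad(a\partial_aI),\qquad(wI)$$

are dependent. By analyticity, they are dependent for all $\phi,a,b$.

In each row, let $k$ be any upper bound on the degree of $I$ in $a$, and let $j(\phi,b)$ be the coefficient of $a^k$. Divide the row by $a^k$ and let $a\to\infty$. For each $\phi,b$ we obtain a nonzero vector $(g,g',g'',\alpha)$ such that, in all rows,

$$g\,\partial_\phi j+g'\partial_bj+g''kj=\alpha wj .$$

The second row gives $g''=\alpha$, and the first then gives $g'=0$. Hence

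$$g\,\partial_\phi j=\alpha(w-k)j,\qquad (g,\alpha)\ne0 .$$

The rows $x^2,x,1$ give $g\,\partial_\phi A=2\alpha A$. The rotation generator has no real eigenvector among traceless forms or among vectors. So $A$ is a multiple of $x^2+y^2$.

If $A\ne0$, then $\alpha=0$, and the rows $xt,x$ give $B'=B=0$. If $A=0$, the rows $xt,t$ give $g\,\partial_\phi B'=2\alpha B'$, and the rows $x,1$ give $g\,\partial_\phi B=3\alpha B$. Again $B'=B=0$. In either case $\Omega_3\Phi=0$, a contradiction. □

Lemmas 5–8 prove the Proposition.

**END OF THE PROOF OF THEOREM 3.** We first show that the similarity fields tangent to a nonempty open part of $\Sigma_0$ form a Lie algebra of dimension at most one.

A field of this algebra that vanishes at a point of that part preserves the curvature, the normal and the principal directions there. It is therefore zero. So the dimension is at most two, and if it equals two, the action is locally transitive. If the algebra then consists of Killing fields, the principal curvatures are constant. By the Gauss–Codazzi equations they are equal or one is zero, which is excluded on $\Sigma_0$.

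Otherwise, with a suitable origin, there is a basis $V'=p+\omega'\times p$, $V''=\omega\times p+v$ with $[V',V'']=\lambda V''$. This means that

$$\omega\times\omega'=\lambda\omega,\qquad -v-\omega'\times v=\lambda v .$$

If $\omega=0$, the algebra contains a translation. If $\omega\ne0$, then $\lambda=0$, $v=0$ and $\omega'\parallel\omega$, so it contains a dilation. In both cases $\Sigma_0$ contains a segment, which is impossible.

By the Proposition, some field $V_*\ne0$ is tangent to a nonempty open set $\Sigma_1\subset\Sigma_0$. Let $\Sigma_2\subset\Sigma$ be any nonempty open set, and apply the Proposition to the planes meeting both $\Sigma_1$ and $\Sigma_2$. The resulting field is a multiple of $V_*$, by the preceding paragraphs. So $V_*$ is tangent to $\Sigma$ on a dense set, and hence everywhere. Its flow preserves the volume and the centroid of $K$. Thus $K$ is a body of revolution.

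Write its lateral surface as $x^2+y^2=f(z)$. Fix a short interval of heights of points of $\Sigma_0$ on which $f>0$. Steep planes $z=a+bx$ passing near the axis have sections covering this interval. By Lemma 3, a dense set of them carry a field of $\mathcal T_H$ with $\alpha=1$. After averaging over the reflection $y\mapsto-y$, this field has the form

$$(x+v_1+\omega z,\ y,\ z+v_3-\omega x).$$

Put $\lambda=\omega/b$ and $\mu=2v_1/b$. On our interval, tangency reads

$$(2f-zf')+\lambda z(2z+f')-(v_3+a\lambda)f'+(\mu-2a\lambda)z-a\mu=0. \tag{17}$$

Suppose that the coefficients of (17) agree for three different values of $a$. Then $\lambda=\mu=0$ and $2f=(z+v_3)f'$. This describes a cone, contrary to positive curvature.

We may therefore subtract two different equations (17). The result shows that $f'$ is an affine function plus a term $c/(z-z_1)$. By (17), $f$ is rational, so $c=0$. Hence $f$ is a polynomial of degree at most two, and an open part of $\Sigma_0$ lies on a quadric. This contradicts the choice of $\Sigma_0$. □
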